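\documentclass{article}
\usepackage{times}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\eset}{\mathsf{set}}
\newcommand{\eclear}{\mathsf{clear}}
\newcommand{\eflip}{\mathsf{flip}}
\newcommand{\ekeep}{\mathsf{keep}}

\title{The Complexity of Learning to Act and Observe\\ When Hidden Propositions Interact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolander, Gierasimczuk and Occhipinti Liberman (2021) showed that an agent can learn the actions and the observation function of a partially observable domain up to behavioural equivalence, from doubly exponentially many traces. We determine when polynomial resources suffice. We consider domains given by local rules, and classify them by the graph that records how their hidden propositions act on each other. Every class of such graphs falls into one of three explicitly described cases. In the first, domains can be learned conclusively from polynomially many traces. In the second, this is impossible, but a polynomial-time learner makes only polynomially many mistakes. It needs no restarts, and it represents its hypothesis by polynomial-size event models of dynamic epistemic logic. In the third, assuming local pseudorandom generators, no polynomial-time learner succeeds, even if it knows the graph and can run experiments. We also identify a graph parameter, the weight, that governs the exponent of the polynomial bounds.
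\end{abstract}

\section{Introduction}

This paper is about the cost of \emph{domain learning}, in the sense of Bolander, Gierasimczuk and Occhipinti Liberman~\cite{BGO}. An agent executes actions in a deterministic domain over a set $P$ of propositions. After each action it sees the truth values of some of them. It knows neither what the actions do nor what determines which propositions it sees, and it aims to learn the domain up to behavioural equivalence. The learner of~\cite{BGO} reaches this goal when given all observation traces with $4^{|P|}$ actions, and it lists the states of its output explicitly. That paper leaves open the time and space complexity of the task, a compact output in dynamic epistemic logic (DEL), and learning by a situated agent that cannot restart. We address these questions together.

Picture an agent at a panel of unlabelled buttons. The buttons control equipment in another room, which the agent sees only now and then. Some hidden devices are \emph{toggles}, which can only be flipped. Some are \emph{fuses}, which can change only once. The others are \emph{registers}, which can be overwritten with either value. The devices may also respond to each other: a button might flip a lamp only while a hidden master switch is on. The agent then cannot tell whether pressing the button had any effect.

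How much this matters depends on the master switch. If it is a toggle, the agent can come to know the behaviour of the panel from polynomially many traces. If it is a fuse, certainty may take exponentially many traces, yet the agent can learn efficiently with polynomially many wrong predictions. If it is a register, efficient learning would break a well-studied pseudorandom generator.

Our main result shows that these are the only three possibilities, for every class of interaction graphs. The graphs may be arbitrarily large, connected and cyclic. Two parameters, the \emph{weight} $w$ and the \emph{fuse count} $\varphi$, decide the matter. In the table, $n$ is the number of propositions and actions, and the last entry is conditional on the generator.

\begin{center}
\begin{tabular}{lll}
\hline
Class of graphs & Traces for certainty & Mistakes in polynomial time\\
\hline
only toggles, $w$ bounded & $n^{\Theta(w)}$ & $n^{O(w)}$\\
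not only toggles, $w,\varphi$ bounded & $2^{\Omega(n)}$ & $n^{O((\varphi+1)w)}$\\
$w$ or $\varphi$ unbounded & not polynomial & not polynomial\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:domains} recalls domains and DEL. Section~\ref{sec:graphs} introduces the graphs and states the classification. Section~\ref{sec:upper} presents the learners, and Section~\ref{sec:lower} proves the lower bounds. Related work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:final}.

\section{Partially observable domains and DEL}\label{sec:domains}

We use the deterministic domains of~\cite{BGO}, writing observations as partial valuations.

\begin{definition}
Let $P$ and $A$ be finite nonempty sets of \emph{propositions} and \emph{actions}. A \emph{domain} is a tuple $\D=(S,A,T,s_0,\Obs)$, where $S\subseteq\{0,1\}^P$, $T:S\times A\to S$, every state is reachable from $s_0\in S$, and $\Obs:S\to\{0,1,?\}^P$ satisfies $\Obs(s)(p)\in\{s(p),?\}$. Its \emph{size} is $n=|P|+|A|$.
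\end{definition}

An action sequence that leads through the states $s_0,\dots,s_t$ has the \emph{trace}
\[(\Obs(s_0),a_1,\Obs(s_1),\dots,a_t,\Obs(s_t)).\]
Two domains are \emph{behaviourally equivalent} if they have the same traces. For an observation $o$, let $comp(o)$ be the set of valuations that agree with $o$ wherever $o(p)\neq{?}$.

DEL is needed only to express the learner's output. An \emph{epistemic model} is a finite set of worlds, each with a valuation, together with an indistinguishability equivalence relation. An \emph{event model} is a finite set of events $\langle\psi,\lambda\rangle$, again with an equivalence relation. Here $\psi$ is a precondition and $\lambda$ lists the literals that the event makes true. The worlds of the \emph{product update} $\mathcal M\otimes\E$ are the pairs of a world and an event whose precondition holds there. Their valuations are modified by $\lambda$, and two pairs are indistinguishable when both of their components are. Updating with a sequence of event models means updating with each in turn.

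\section{Dependency graphs and learnability}\label{sec:graphs}

\subsection{Local domains}

An arbitrary domain takes exponentially many bits to describe, so efficient learning requires a concise description. We assume that each rule of the domain consults at most $k$ propositions. \emph{The integer $k\ge2$ is fixed throughout, and constants in exponents may depend on it.}

There are four maps from $\{0,1\}$ to itself: $\ekeep$, $\eflip$, $\eset$ (to $1$) and $\eclear$ (to $0$).

\begin{definition}
A \emph{dependency graph} $G$ is a finite directed graph without loops, in which each vertex $v$ has a nonempty label $E(v)\subseteq\{\eset,\eclear,\eflip\}$. The vertex is a \emph{toggle} if $E(v)=\{\eflip\}$, a \emph{fuse} if $E(v)$ is $\{\eset\}$ or $\{\eclear\}$, and a \emph{register} if $|E(v)|\ge2$. If $u\to v$ is an edge, $u$ is a \emph{parent} of $v$. The \emph{ancestors} of $v$ are the vertices from which $v$ is reachable, including $v$.
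\end{definition}

\begin{definition}\label{def:local}
A domain is \emph{local over} $G$ if the vertex set $H$ of $G$ is a subset of $P$ and the following hold.
\begin{enumerate}
\item Propositions outside $H$ are observed in every state. We call those in $H$ \emph{hidden}; they may be observed in some states or in none.
\item For all $v\in H$ and $a\in A$ there are a set $I$ of at most $k$ parents of $v$, a set $J$ of at most $k$ propositions, and an \emph{effect rule} $e$ with values in $E(v)\cup\{\ekeep\}$ such that, whenever $t=T(s,a)$,
\[t(v)=e\big(s|_I,\ \Obs(s)|_J,\ \Obs(t)|_J\big)\big(s(v)\big).\]
\item For all $p\in P$ and $a\in A$ there are $q_1,\dots,q_k\in P$ and a \emph{sensor rule} $g$ such that, for all $s\in S$,
\[\Obs(T(s,a))(p)=g\big(s(q_1),\dots,s(q_k)\big).\]
\end{enumerate}
For a class $\G$ of dependency graphs, $\DD(\G)$ is the class of domains that are local over some $G\in\G$.
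\end{definition}

The graph restricts only the direct influence of hidden propositions on each other. Propositions that are always observed may depend on any others, and may influence any others.

\begin{example}
The examples of~\cite{BGO} are local with $k=2$ over graphs without edges. The light switch domain has two hidden toggles, the box domain has one hidden toggle, and the door knocking domain has one hidden register. Edges arise from effects with hidden conditions. They also arise from actions that fail silently, as the ``try'' actions of~\cite{BGO} may do. Such an action gives edges from the hidden propositions in its precondition to the other hidden propositions that it changes.
\end{example}

\begin{definition}
The \emph{weight} $w(G)$ is $\infty$ if some edge leaves a register or some cycle consists of toggles. Otherwise define, for each toggle $v$,
\[w(v)=1+\max\Big\{\sum_{u\in I}w(u) : I\text{ is a set of at most $k$ toggle parents of }v\Big\},\]
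and let $w(G)$ be the largest of these numbers, or $1$ if there are no toggles. The \emph{fuse count} $\varphi(G)$ is the largest number of fuses among the ancestors of one vertex. For a class, $w(\G)$ and $\varphi(\G)$ are the suprema over its members.
\end{definition}

\begin{example}
Let the only edge go from a master switch to a lamp, which is a toggle. Then $(w,\varphi)$ is $(2,0)$, $(1,1)$ or $(\infty,0)$ according as the switch is a toggle, a fuse or a register. For a larger example, take two layers of toggles followed by a layer of registers, with all edges from each layer to the next. Then $w\le k+1$ and $\varphi=0$, whatever the sizes of the layers.
\end{example}

\subsection{Learners and the classification}

A learner for $\DD(\G)$ receives $P$, $A$ and $\Obs(s_0)$. It then witnesses a \emph{presentation}, which is an arbitrary sequence of actions and announced restarts from $s_0$. The stretches between restarts are \emph{episodes}. On being told an action, the learner predicts the next observation and then sees it. A wrong prediction is a \emph{mistake}~\cite{Lit}. A situated agent that chooses its own actions and never restarts is a special case.

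There are two ways to ask for certainty. A \emph{cautious} learner may abstain from predicting, but never makes a mistake~\cite{LLW}. A \emph{tell-tale} for $\D\in\DD(\G)$ is a set of traces of $\D$ such that every domain in $\DD(\G)$ over the same $P$ and $A$ that has these traces is behaviourally equivalent to $\D$. This is the definite finite tell-tale of~\cite{BGO}, taken relative to the class. Its \emph{size} is the number of its traces.

Our hardness result applies to more powerful learners. An \emph{active} learner may be randomised, may know $G$, and may at any time run an \emph{experiment}, which returns the trace of an action sequence of its choice. It must process the first $t$ steps in time polynomial in $n+t$. Its \emph{cost} is the number of mistakes plus the number of experiments. It has \emph{cost exponent} $\gamma$ if, for every domain in the class and every finite presentation with episodes of length at most $n$, its cost is $O(n^\gamma)$ with probability at least $2/3$.

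We use the following assumption on Goldreich's generator~\cite{Gol}, in the form adopted by Daniely and Vardi~\cite{DV}.

\begin{assumption}\label{ass:prg}
For every integer $r\ge2$ there are $\ell=\ell(r)\ge2$ and $Q:\{0,1\}^\ell\to\{0,1\}$ with the following property. Let $\Gamma=(\mathbf i_1,\dots,\mathbf i_{m^r})$ consist of independent uniform $\ell$-tuples of distinct elements of $\{1,\dots,m\}$, and let $x\in\{0,1\}^m$ be uniform. Every probabilistic polynomial-time algorithm has, for all large $m$, advantage at most $1/3$ in distinguishing $(\Gamma,(Q(x_{\mathbf i_j}))_j)$ from $(\Gamma,y)$ with $y$ uniform.
\end{assumption}

The \emph{linear form} of the assumption adds that $\ell(r)=O(r)$. It follows from the conjecture of Applebaum and Lovett on the XOR-MAJ predicate~\cite{AL}.

\begin{theorem}\label{thm:main}
Let $\G$ be any class of dependency graphs, and let $w=w(\G)$ and $\varphi=\varphi(\G)$.
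\begin{enumerate}
\item[(a)] Suppose that $w<\infty$ and all vertices are toggles. Then every domain in $\DD(\G)$ has a tell-tale of size $n^{O(w)}$, and there is a cautious learner with $n^{O(w)}$ abstentions and time $n^{O(w)}$ per step. For every other class, no polynomial bounds the size of smallest tell-tales, or the number of abstentions of any cautious learner.
\item[(b)] Suppose that $w<\infty$ and $\varphi<\infty$. Then there is a deterministic learner for $\DD(\G)$ whose number of mistakes, memory and time per step are $n^{O((\varphi+1)w)}$. For every other class, under Assumption~\ref{ass:prg}, no active learner has a finite cost exponent.
\item[(c)] Let $\G=\{G\}$ with $2\le w<\infty$. Then tell-tales of size $\Omega(n^w)$ are needed for infinitely many $n$. Under the linear form of Assumption~\ref{ass:prg}, there are absolute constants $\varepsilon>0$ and $w_0$ such that, if $w\ge w_0$, no active learner has cost exponent below $\varepsilon w$.
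\end{enumerate}
\end{theorem}

Thus, for graphs without fuses, the best mistake bound achievable in polynomial time is $n^{\Theta(w)}$ under the linear assumption. The obstacle is purely computational. There are only $2^{O(n^2\log n)}$ choices of $H$, the initial state and the rules. Predicting by a plurality vote among those consistent with the past therefore makes $O(n^2\log n)$ mistakes over any graph.

\section{Learning domains of bounded weight and fuse count}\label{sec:upper}

In this section $\D$ is local over a graph $G$ with $w(G)\le w<\infty$ and $\varphi(G)\le\varphi<\infty$. The learner knows $k$, $w$ and $\varphi$, but neither $G$ nor $H$. It will treat the description of $\D$ as a vector $\theta$ of unknown bits and run the domain symbolically. It never solves for $\theta$. Instead, each mistake will reveal a new polynomial of low degree that vanishes at $\theta$.

\subsection{Describing a domain by unknown bits}

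All polynomials are formal polynomials over $\mathbb F_2$. Each effect has the form
\[b\mapsto(1+\alpha)b+\beta,\]
where $(\alpha,\beta)$ is $(0,0)$ for $\ekeep$, $(0,1)$ for $\eflip$, $(1,0)$ for $\eclear$ and $(1,1)$ for $\eset$.

Encode a pair $(o,o')$ of observations by $u\in\{0,1\}^{4|P|}$, which records for each proposition whether it is seen true or seen false in $o$ and in $o'$. Extend each effect rule by $\ekeep$ to bit patterns that encode no observations. Its coefficients $\alpha,\beta$ are then Boolean functions of at most $k$ parent values and $4k$ bits of $u$, so they are multilinear polynomials in these arguments.

For all $v\in P$ and $a\in A$, introduce the generic polynomials
\[
\alpha_{v,a}(y,u)=\sum_{I,J}X^\alpha_{v,a,I,J}\prod_{q\in I}y_q\prod_{j\in J}u_j,
\qquad
\beta_{v,a}(y,u)=\sum_{I,J}X^\beta_{v,a,I,J}\prod_{q\in I}y_q\prod_{j\in J}u_j.
\]
Here $I$ ranges over sets of at most $k$ propositions, and $J$ over sets of at most $4k$ positions of $u$. Add a variable $X_v$ for each $v\in P$. These $X$-variables are the \emph{rule variables}. Their number is $N=n^{O(1)}$.

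The point $\theta$ assigns $s_0(v)$ to $X_v$. For $v\in H$ it assigns to $X^\alpha_{v,a,I,J}$ and $X^\beta_{v,a,I,J}$ the coefficients of the true effect rule, and for $v\notin H$ it assigns $0$. In particular,
\begin{equation}\label{eq:support}
\text{if $X^\alpha_{v,a,I,J}$ or $X^\beta_{v,a,I,J}$ is $1$ at $\theta$, then $I$ consists of parents of $v$.}
\end{equation}
Let $\rho$ be the ring homomorphism that replaces by $0$ every variable that is $0$ at $\theta$, and fixes the others. Let $\lfloor f\rfloor$ be $f$ with all monomials of degree above $w$ deleted. Then
\begin{equation}\label{eq:rho}
(\rho f)(\theta)=f(\theta)\qquad\text{and}\qquad\rho\lfloor f\rfloor=\lfloor\rho f\rfloor.
\end{equation}
The map $\rho$ is used only in the analysis.

A \emph{list} is a finite sequence of entries $(f,z)$, where the \emph{test} $f$ is a polynomial and the \emph{content} $z$ is arbitrary. Its \emph{selected} entry is the first one with $f(\theta)=1$, if there is one. To \emph{prune} a list is to delete every entry whose test lies in the linear span of the earlier tests. Such an entry cannot be selected, so pruning preserves the selected entry. The remaining tests are linearly independent.

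\subsection{Tracking the hidden state}

A \emph{guess} is a map $\eta:F\to\{0,1\}$ with $F\subseteq P$ and $|F|\le k\varphi$. It proposes a set of fuses and their initial values. For every guess the learner maintains a list $\Lambda_\eta$. Its contents are \emph{records} $(y_v,R_v)_{v\in P}$, where $y_v$ is a polynomial, constant if $v\in F$, and $R_v$ is a list whose contents are polynomials.

Initially $\Lambda_\eta$ has one entry, with test $1$. In its record, $y_v=\eta(v)$ for $v\in F$, $y_v=X_v$ for $v\notin F$, and $R_v$ consists of the single entry $(1,X_v)$.

Suppose the learner sees the transition $(o,a,o')$, with $(o,o')$ encoded by $u$. It \emph{updates} $\Lambda_\eta$ by treating each entry $(f,(y_v,R_v)_v)$ as follows.
\begin{enumerate}
\item For every $v$, compute $\alpha_v=\alpha_{v,a}(y,u)$ and $\beta_v=\beta_{v,a}(y,u)$.
\item For $v\notin F$, let $y'_v=\lfloor y_v+\beta_v\rfloor$.
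\item For every $v$, let $R'_v$ consist of $(\alpha_v,\beta_v)$, followed by the entries $(h,r+\beta_v)$ for $(h,r)$ in $R_v$, in order. Prune $R'_v$.
\item Replace the entry by a block of entries, one for each $C\subseteq\{v\in F:y_v=\eta(v)\}$, with larger sets first. The entry for $C$ has test
\[f\cdot\prod_{v\in C}(\alpha_vy_v+\beta_v)\]
and record $(y'_v,R'_v)_v$, where $y'_v=y_v+1$ for $v\in C$ and $y'_v=y_v$ for $v\in F\setminus C$.
\end{enumerate}
Finally it prunes $\Lambda_\eta$. Intuitively, $R_v$ searches backwards for the last time $v$ was overwritten, while $\Lambda_\eta$ searches forwards for the times at which fuses blew.

Put $\delta=1+kw$. Each $y_v$ has degree at most $w$. Hence $\alpha_v$, $\beta_v$ and all polynomials in $R_v$ have degree at most $\delta$. By induction, the test of an entry of $\Lambda_\eta$ has degree at most $\delta\cdot|\{v\in F:y_v\neq\eta(v)\}|\le k\varphi\delta$. Pruning therefore ensures
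\begin{equation}\label{eq:size}
|R_v|\le(N+1)^\delta\qquad\text{and}\qquad|\Lambda_\eta|\le(N+1)^{k\varphi\delta}.
\end{equation}
These bounds hold after any sequence of updates, of any length, whether or not it comes from $\D$.

\begin{lemma}\label{lem:track}
Let $U\subseteq H$ be closed under taking parents, let $F$ be its set of fuses, and suppose $|F|\le k\varphi$. Let $\eta=s_0|_F$. After any execution of $\D$ from $s_0$ to a state $s$, the list $\Lambda_\eta$ has a selected entry, and its record satisfies:
\begin{enumerate}
\item[(i)] $y_v=s(v)$ for every $v\in F$;
\item[(ii)] $y_v(\theta)=s(v)$ and $\deg\rho y_v\le w(v)$ for every toggle $v\in U$;
\item[(iii)] for every $v\in U$, the list $R_v$ has a selected entry $(h,r)$, and $r(\theta)=s(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statement holds initially. Suppose it holds at $s$, let $t=T(s,a)$, and consider the treatment of the selected entry.

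No edge leaves a register, so each parent $q$ of a vertex $v\in U$ is a fuse or a toggle in $U$. Thus $y_q(\theta)=s(q)$. By \eqref{eq:support}, $\alpha_v(\theta)$ and $\beta_v(\theta)$ are the coefficients of the effect that is actually applied to $v$:
\begin{equation}\label{eq:step}
t(v)=(1+\alpha_v(\theta))\,s(v)+\beta_v(\theta)\qquad(v\in U).
\end{equation}

For (i), let $C^*=\{v\in F:t(v)\ne s(v)\}$. A fuse changes at most once, so $y_v=\eta(v)$ for $v\in C^*$, and the block has an entry for $C^*$. By \eqref{eq:step}, for $v\in F$ the factor $\alpha_vy_v+\beta_v$ is $1$ at $\theta$ exactly when $v\in C^*$. The test for $C$ is therefore $1$ at $\theta$ exactly when $C\subseteq C^*$, and the first such set is $C^*$. All tests in earlier blocks vanish at $\theta$, since they are multiples of tests that did. So the entry for $C^*$ is selected, and it satisfies (i).

For (ii), let $v\in U$ be a toggle. Then $\alpha_v(\theta)=0$, so $(y_v+\beta_v)(\theta)=t(v)$. By \eqref{eq:support}, $\rho\beta_v$ is a sum of products of one variable with $\prod_{q\in I}\rho y_q$, where $I$ is a set of at most $k$ parents of $v$. A fuse $q$ contributes a constant, and a toggle $q$ contributes degree at most $w(q)$. Hence $\rho(y_v+\beta_v)$ has degree at most $w(v)\le w$. By \eqref{eq:rho}, $\rho y'_v=\rho(y_v+\beta_v)$, which gives both parts of (ii).

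For (iii), if $\alpha_v(\theta)=1$, the new first entry of $R'_v$ is selected, and its content has value $\beta_v(\theta)=t(v)$. Otherwise the previously selected entry remains selected, and its new content has value $s(v)+\beta_v(\theta)=t(v)$.
\end{proof}

\subsection{A learner that makes few mistakes}

It remains to deal with the unknown sensors. A \emph{sensor description} is a tuple
\[\sigma=(p,a,\eta,q_1,\dots,q_k,g),\]
where $p,q_i\in P$, $a\in A$, $\eta$ is a guess, and $g:\{0,1\}^k\to\{0,1,?\}$. Introduce a further variable $Y_\sigma$ for each of the $n^{O(\varphi+1)}$ descriptions.

For each pair $(p,a)$ fix one \emph{true} description. Its $q_i$ and $g$ come from Definition~\ref{def:local}. Its guess is $s_0|_F$, where $F$ is the set of fuses in the set $U$ of all ancestors of the hidden $q_i$. This $U$ satisfies the hypotheses of Lemma~\ref{lem:track}. Extend $\theta$ by setting $Y_\sigma=1$ exactly for the true descriptions.

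Let $o$ be the current observation. The \emph{prediction list} $L_{p,a}$ is generated by four nested loops, over
\begin{enumerate}
\item the descriptions $\sigma=(p,a,\eta,q_1,\dots,q_k,g)$ with the given $p$ and $a$;
\item the entries $(f,(y_v,R_v)_v)$ of $\Lambda_\eta$, in order;
\item the tuples of entries $(h_i,r_i)_{i\le k}$, in lexicographic order, where $(h_i,r_i)$ ranges over $R_{q_i}$ if $o(q_i)={?}$, and equals $(1,o(q_i))$ otherwise;
\item the strings $b\in\{0,1\}^k$.
\end{enumerate}
Each choice contributes the entry
\[\Big(Y_\sigma\, f\prod_{i=1}^k h_i\,(1+r_i+b_i),\ \ g(b)\Big).\]

\begin{lemma}\label{lem:predict}
In state $s$, the list $L_{p,a}$ has a selected entry, and its content is $\Obs(T(s,a))(p)$.
\end{lemma}

\begin{proof}
A test is $1$ at $\theta$ exactly when all its factors are. The first such test uses the true $\sigma$, the selected entry of $\Lambda_\eta$, the selected entry in each of the $k$ coordinates, and $b_i=r_i(\theta)$. We have $r_i(\theta)=s(q_i)$, because either $q_i$ is observed or Lemma~\ref{lem:track}(iii) applies to it. The content is thus $g(s(q_1),\dots,s(q_k))$.
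\end{proof}

Let $V$ be the vector space spanned by $1$ and the products $Y_\sigma\mu$, where $\mu$ is a monomial of degree at most $(k\varphi+2k)\delta$ in the rule variables. It contains all tests of all prediction lists, and
\[\dim V=n^{O((\varphi+1)w)}.\]

\begin{algorithm}[t]
$Z:=\{0\}$, a subspace of $V$; initialise the lists $\Lambda_\eta$\;
\For{each item of the presentation}{
\eIf{it is a restart}{reinitialise the lists $\Lambda_\eta$ and the current observation, keeping $Z$\;}{
let $a$ be the action\;
for each $p\in P$, let $(f_p,b_p)$ be the first entry of $L_{p,a}$ with $f_p\notin Z$\;
predict $(b_p)_{p\in P}$ and receive the observation $o'$\;
$Z:=\mathrm{span}\big(Z\cup\{f_p:b_p\ne o'(p)\}\big)$\;
update the lists $\Lambda_\eta$ with the observed transition\;}
}
\caption{$\textsc{Learner}(P,A,k,w,\varphi)$}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:mistakes}
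On every presentation, Algorithm~\ref{alg} makes at most $\dim V$ mistakes. Its memory and its time per step are $n^{O((\varphi+1)w)}$.
\end{proposition}

\begin{proof}
We show by induction that every member of $Z$ vanishes at $\theta$. Given this, the selected test of $L_{p,a}$ is outside $Z$. So $(f_p,b_p)$ exists and comes no later than the selected entry. If $b_p$ is wrong, it comes strictly earlier, by Lemma~\ref{lem:predict}, and hence $f_p(\theta)=0$. This preserves the invariant. Since $f_p\notin Z$, each mistake increases $\dim Z$.

By \eqref{eq:size}, all lists have length $n^{O((\varphi+1)w)}$, and the same bound holds for the number of coefficients of each polynomial. A step consists of polynomial arithmetic and Gaussian elimination on these objects.
\end{proof}

\subsection{Representing the learned domain by event models}

Freezing $Z$ turns the learner into a deterministic machine $\mathcal H_Z$, its \emph{hypothesis}. A state of $\mathcal H_Z$ consists of an observation and the lists $\Lambda_\eta$. It starts with $\Obs(s_0)$ and the initial lists. On action $a$ it computes the prediction of Algorithm~\ref{alg}, using $?$ if no suitable entry exists. It then updates its state as though that prediction had been observed. A \emph{counterexample} is a trace of $\D$ that is not a trace of $\mathcal H_Z$.

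\begin{theorem}\label{thm:del}
If Algorithm~\ref{alg} is repeatedly given a counterexample to its current hypothesis as a new episode, then after at most $n^{O((\varphi+1)w)}$ counterexamples $\mathcal H_Z$ has the same traces as $\D$.

From such a $Z$ one can compute, in time $n^{O((\varphi+1)w)}$, a one-world epistemic model $\mathcal M_0$ and sequences $\E_0$, $(\E_a)_{a\in A}$ of two-event models, over a set of propositions extending $P$, with the following property. Whenever $a_1\cdots a_t$ leads from $s_0$ to $s$, the model
\[\mathcal M_0\otimes\E_0\otimes\E_{a_1}\otimes\dots\otimes\E_{a_t}\]
is connected, and its valuations restricted to $P$ form exactly $comp(\Obs(s))$.
\end{theorem}

\begin{proof}
Within an episode, the learner and $\mathcal H_Z$ run identically up to the first mistake. Each counterexample therefore causes a mistake, and Proposition~\ref{prop:mistakes} bounds their number. If no counterexample is left, the two sets of traces coincide, since each contains one trace per action sequence.

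By \eqref{eq:size}, a state of $\mathcal H_Z$ can be stored in $n^{O((\varphi+1)w)}$ auxiliary propositions. Among them we include $p^+$ and $p^-$, which say that its current observation of $p$ is $1$ or $0$. Let $\mathcal M_0$ hold the initial state. The transition for each action is computed by a circuit of size $n^{O((\varphi+1)w)}$, which can be built within the same bound. Add a proposition for each gate.

An assignment $q:=\psi$ is performed by the two distinguishable events $\langle\psi,q\rangle$ and $\langle\neg\psi,\neg q\rangle$. Let $\E_0$ contain, for each $p\in P$, the model with the two indistinguishable events
\[\langle\neg p^-,p\rangle\qquad\text{and}\qquad\langle\neg p^+,\neg p\rangle.\]
Let $\E_a$ evaluate the gates in order, copy the output gates into the state propositions, and then run $\E_0$.

All worlds always agree on the auxiliary propositions. Hence exactly one event of each assignment is executable, and the model stays connected. The sequence $\E_0$ gives each observed proposition its observed value, and gives the other members of $P$ all combinations of values.
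\end{proof}

The auxiliary propositions carry what has to be remembered about the history. In the door knocking domain, for instance, the agent with these event models knows that the first knock leaves the door closed and the second opens it.

\subsection{Conclusive learning of toggles}

\begin{proposition}\label{prop:conclusive}
Suppose all vertices of graphs in $\G$ are toggles and $w=w(\G)<\infty$. Then $\DD(\G)$ has a cautious learner with $n^{O(w)}$ abstentions and time $n^{O(w)}$ per step, and each of its domains has a tell-tale of size $n^{O(w)}$.
\end{proposition}

\begin{proof}
Take $\varphi=0$, and replace the variables $X^\alpha_{v,a,I,J}$ by $0$, which is their value at $\theta$. The only list $\Lambda_\eta$ and all lists $R_v$ then have a single entry, with test $1$. So exactly one test of $L_{p,a}$ is $1$ at $\theta$.

Let $\Phi_{\tau,a,p,b}\in V$ be $1$ plus the sum of the tests with content $b$ in the list $L_{p,a}$ computed after the trace $\tau$. It does not depend on the domain that produced $\tau$. By Lemma~\ref{lem:predict}, for every domain in the class that has the trace $\tau$, with parameter vector $\theta'$,
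\begin{equation}\label{eq:phi}
\Phi_{\tau,a,p,b}(\theta')=0\iff\text{the observation of $p$ after $\tau$ and $a$ is $b$.}
\end{equation}

The cautious learner keeps a subspace $Z$ of polynomials vanishing at $\theta$, initially $\{0\}$. If for every $p$ there is a $b$ with $\Phi_{\tau,a,p,b}\in Z$, it predicts these values, which are correct by \eqref{eq:phi}. Otherwise it abstains, receives $o'$, and adds all $\Phi_{\tau,a,p,o'(p)}$ to $Z$. At least one of these is new, so it abstains at most $\dim V$ times.

For the tell-tale, consider the polynomials $\Phi_{\tau,a,p,o'(p)}$ for all traces $(\tau,a,o')$ of $\D$ and all $p$. Choose among them a basis of their span. Let $\Sigma$ consist of one corresponding trace for each basis element, together with the trace $(\Obs(s_0))$. Suppose $\D'$ is in the class and has all traces in $\Sigma$. By \eqref{eq:phi} its vector $\theta'$ annihilates the basis, and hence all the polynomials considered. Induction on length, using \eqref{eq:phi} again, shows that every trace of $\D$ is a trace of $\D'$. The two domains are therefore equivalent.
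\end{proof}

\section{The limits of efficient learning}\label{sec:lower}

We first show that a graph of large weight or fuse count can compute arbitrary functions of a few bits. We then choose an observation function that reveals only the results of prescribed computations.

\subsection{Computing with hidden propositions}

An \emph{instruction} over $G$ has the form ``apply $e$ to $v$ if $\chi$ and $\lambda$''. Here $e\in E(v)$, the \emph{guard} $\chi$ is a conjunction of at most $k$ literals over parents of $v$, and $\lambda$ is either $\top$ or a literal $z_i=b$ over an input $z\in\{0,1\}^\ell$. A \emph{program} is a finite sequence of instructions. We call $G$ \emph{$\ell$-universal} if there are an initial valuation and a vertex $v^*$ such that, for every $f:\{0,1\}^\ell\to\{0,1\}$, some program leaves $f(z)$ at $v^*$ on every input $z$.

A program \emph{adds} $\mu$ to $v$ if, from every valuation, its net effect is to add $\mu$ to $v$ modulo $2$ and to change nothing else. A toggle $v$ is \emph{$\ell$-good} if every conjunction of at most $\ell$ input literals can be added to it.

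\begin{lemma}\label{lem:toggle}
If $w(G)<\infty$, every toggle $v$ is $w(v)$-good. A vertex on a cycle of toggles is $\ell$-good for every $\ell$.
\end{lemma}

\begin{proof}
Every toggle is $1$-good. Let $u_1,\dots,u_j$, with $j\le k$, be distinct toggle parents of a toggle $v$, and suppose $u_i$ is $\ell_i$-good. We show that $v$ is $(1+\sum_i\ell_i)$-good. Both statements follow by induction, the second by going round the cycle repeatedly.

Write the given conjunction as $\lambda\mu_1\cdots\mu_j$, where $\lambda$ has at most one literal and $\mu_i$ at most $\ell_i$. Let $\Pi_i$ add $\mu_i$ to $u_i$. Let $J_0$ be ``flip $v$ if $u_1\wedge\dots\wedge u_j$ and $\lambda$'', and put
\[J_i=\Pi_i;\ J_{i-1};\ \Pi_i;\ J_{i-1}.\]
Then $J_i$ adds $\lambda\mu_1\cdots\mu_i\,u_{i+1}\cdots u_j$ to $v$. Indeed, the two changes to $u_i$ cancel. The two additions to $v$ differ only in their $i$th factors, which are $u_i+\mu_i$ and $u_i$. Hence $J_j$ is the required program.
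\end{proof}

\begin{lemma}\label{lem:universal}
Let $\ell\ge2$. If $w(G)\ge\ell$ or $\varphi(G)>2^{\ell2^\ell}$, then $G$ is $\ell$-universal.
\end{lemma}

\begin{proof}
Exchanging the truth values of a vertex swaps $\eset$ and $\eclear$, and does not affect universality. So we may assume that every fuse and register allows $\eset$. A register can then also be cleared, either directly or by $\eset$ followed by $\eflip$. We start from the all-false valuation. To \emph{raise} a vertex is to flip it if it is a toggle, and to set it otherwise. Fix $f:\{0,1\}^\ell\to\{0,1\}$.

\medskip\noindent\emph{Case 1: an edge $u\to v$ leaves a register.} For each $b\in f^{-1}(1)$ in turn, do the following: clear $u$; for each $i$, set $u$ if $z_i\ne b_i$; raise $v$ if $\neg u$. The last instruction fires exactly when $z=b$. So $v$ ends with the value $f(z)$.

\medskip\noindent\emph{Case 2: no edge leaves a register, and $w(G)\ge\ell$.} By Lemma~\ref{lem:toggle}, some toggle is $\ell$-good. Add to it the conjunction $z=b$ for every $b\in f^{-1}(1)$.

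\medskip\noindent\emph{Case 3: no edge leaves a register, and a vertex $v$ has more than $B^B$ fuse ancestors, where $B=2^\ell$.} Write $u\Rightarrow u'$ if $u$ is a fuse, $u'\ne u$, and there is a simple path from $u$ to $u'$ whose interior vertices are toggles.

If these interior toggles are false, we can simulate an instruction on $u'$ guarded by a literal over $u$. Going along the path, flip each interior vertex if its predecessor is true. This copies $u$ to the parent of $u'$ on the path. Execute the instruction with that parent in place of $u$, and then undo the copying in reverse order. The interior toggles are false again afterwards.

Since registers have no outgoing edges, every fuse ancestor of $v$ reaches $v$ along $\Rightarrow$. Suppose every vertex had fewer than $B$ predecessors under $\Rightarrow$, and every shortest $\Rightarrow$-path to $v$ had fewer than $B$ steps. Then $v$ would have at most $\sum_{i<B}(B-1)^i\le B^B$ fuse ancestors. So one of two configurations occurs.

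\emph{A star.} There are distinct fuses $u_b\Rightarrow u'$, one for each $b\in\{0,1\}^\ell$. For each $b\in f^{-1}(1)$, set $u_b$ if $z_i\ne b_i$, for each $i$, and then raise $u'$ if $\neg u_b$. This leaves $f(z)$ at $u'$. The simulations are valid even if $u'$ is a toggle, since it is interior to none of the paths.

\emph{A chain.} There are distinct fuses $u_1\Rightarrow\dots\Rightarrow u_B$. Enumerate $\{0,1\}^\ell$ as $b^1,\dots,b^B$, and read $u_0$ as $\top$. Treat $j=1,\dots,B$ in order. If $f(b^j)=1$, set $u_j$ if $u_{j-1}$. If $f(b^j)=0$, then for each $i$ set $u_j$ if $u_{j-1}$ and $z_i\neq b^j_i$. In the end $u_B$ is true exactly when $z$ differs from every zero of $f$, that is, when $f(z)=1$.
\end{proof}

\subsection{Revealing only the result}

Fix $G$, an initial valuation of its vertices, and a vertex $v^*$. Let $A_m$ consist of all instructions over $G$ for inputs of length $m$, together with two \emph{idle} actions $\mathtt0$ and $\mathtt1$. Then $|A_m|=O(m)$. From here on, multiplicative constants may depend on $G$.

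A \emph{secret} $x\in\{0,1\}^m$ fixes the meaning of these actions. Each instruction is executed with $x$ as its input, and idle actions do not change the vertices. For a program $\Pi$ on $\ell$ inputs and $\mathbf i=(i_1,\dots,i_\ell)$, let $\Pi[\mathbf i]\in A_m^*$ be obtained by replacing input $h$ with input $i_h$, for every $h$. This action sequence runs $\Pi$ on $x_{\mathbf i}$.

\begin{lemma}\label{lem:monitor}
Let $W\subseteq A_m^L$ be recognised by a circuit with $\kappa\ge1$ gates of fan-in at most two, whose inputs are statements ``the $t$th action is $a$''. For every secret $x$ there is a domain $\D(x,W)$, local over $G$ and with actions $A_m$ interpreted as above, such that:
\begin{enumerate}
\item[(i)] its size $n$ satisfies $L+\kappa+2\le n=O(m+L+\kappa)$;
\item[(ii)] the propositions outside $G$, and their values after any action sequence, do not depend on $x$ and are computable in polynomial time from the circuit;
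\item[(iii)] $v^*$ is observed exactly after the action sequences in $W\mathtt0^{\kappa+2}$, and no other vertex is ever observed.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the following propositions, which are always observed. Initially only $c_0$ is true among them.
\begin{itemize}
\item A clock $c_0,\dots,c_{L+\kappa}$. Each action makes $c_0$ false and copies $c_t$ to $c_{t+1}$. The exception is that, for $t\ge L$, actions other than $\mathtt0$ make $c_{t+1}$ false.
\item A recorder $d_{t,a}$ for each input used by the circuit. Action $a$ replaces it by $d_{t,a}\vee c_{t-1}$, and other actions leave it unchanged.
\item A proposition for each gate. Every action gives it the value of that gate on the current values of its arguments.
\item Propositions $\mathit{ready}$ and $\mathit{open}$. Action $\mathtt0$ copies $\mathit{ready}$ to $\mathit{open}$, and assigns to $\mathit{ready}$ the conjunction of $c_{L+\kappa}$ and the output gate. Other actions make both false.
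\end{itemize}
Let $v^*$ be observed exactly when $\mathit{open}$ is true, and let the other vertices never be observed.

The recorders are correct from time $L$ on, and the gates from time $L+\kappa$ on. This gives (iii), and (i) and (ii) are immediate. Each sensor rule reads at most two propositions; the rule for $v^*$ reads $\mathit{ready}$ and $v^*$. With $x$ fixed, each effect rule reads only the guard of its instruction.
\end{proof}

We call $\omega\mathtt0^{\kappa+2}$ the \emph{episode of} $\omega\in W$. These episodes all have the same length, at most $n$. So an action sequence has at most one of them as a prefix.

\subsection{Lower bounds for conclusive learning}

\begin{proposition}\label{prop:telltale}
Let $G\in\G$. If $G$ has a fuse or a register, then for infinitely many $n$ some domain in $\DD(\G)$ needs a tell-tale of size $2^{\Omega(n)}$. If $G$ has an $\ell$-good toggle, the same holds with $\Omega(n^\ell)$. Both bounds also apply to the number of abstentions of any cautious learner.
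\end{proposition}

\begin{proof}
We give a set $W$ and secrets $x^*$ and $(x^\omega)_{\omega\in W}$ with the following property: among the words of $W$, only $\omega$ leaves different values at $v^*$ under $x^*$ and under $x^\omega$.

This suffices. By Lemma~\ref{lem:monitor}, the domains $\D(x^*,W)$ and $\D(x^\omega,W)$ are inequivalent, and their traces differ only on extensions of the episode of $\omega$. A tell-tale for $\D(x^*,W)$ thus needs a separate trace for each $\omega$. Likewise, present each episode once in $\D(x^*,W)$. Just before the episode of $\omega$ ends, the past is consistent with both domains, so a cautious learner must abstain.

Let $v^*$ be a fuse or a register. By symmetry, suppose it allows $\eset$, and let it start false. Index the secret by pairs $(i,b)$ with $i\le m$ and $b\in\{0,1\}$, and let $a_{i,b}$ be ``set $v^*$ if $x_{i,b}=1$''. Let $W$ consist of the $2^m$ words $a_{1,b_1}\cdots a_{m,b_m}$. Let $x^*$ be all ones, and let $x^\omega$ be zero exactly at the pairs that occur in $\omega$. The set $W$ has a circuit with $O(m)$ gates, so $n=O(m)$.

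Now let $v^*$ be an $\ell$-good toggle, and let $\Pi$ add $z_1\wedge\dots\wedge z_\ell$ to it. Divide the secret into $\ell$ blocks of $m$ bits. Let $W$ consist of the $m^\ell$ words $\Pi[\mathbf i]$ with $i_h$ in block $h$. These words are distinct, because every input occurs in $\Pi$. Let $x^*$ be all zeros, and let $x^{\Pi[\mathbf i]}$ be one exactly at $i_1,\dots,i_\ell$. Since $\Pi$ has constant length, $O(m)$ gates suffice to check that a word has the shape of $\Pi$ and uses a single index of block $h$ for each $z_h$. Again $n=O(m)$.
\end{proof}

\subsection{Lower bounds for active learning}

We now let the hidden propositions compute the outputs of a pseudorandom generator. An active learner could try to run programs of its own and read off the secret. Following an idea of Angluin and Kharitonov~\cite{AK}, we prevent this with digital signatures. Here the signature is checked by the observable part of the domain.

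\begin{proposition}\label{prop:hard}
Under Assumption~\ref{ass:prg} there is an absolute constant $c$ such that, if $r\ge2$ and $G$ is $\ell(r)$-universal, then no active learner for $\DD(\{G\})$ has cost exponent $\gamma<r/c$.
\end{proposition}

\begin{proof}
The case $r=2$ of the assumption gives a weak one-way function, which maps $x$ and the coins for sampling $\Gamma$ to $\Gamma$ and the output of the generator. Indeed, a uniform string is an output with probability at most $2^{m-m^2}$, so inverting with probability $1/2$ would give advantage above $1/3$. Weak one-way functions yield one-way functions~\cite{Yao}. These yield signature schemes in which no polynomial-time adversary, given signatures on messages of its choice, can sign a new message with non-negligible probability~\cite{Rom}. Fix such a scheme, independently of $r$ and $G$, with security parameter $m$, messages of $m$ bits, signatures of fixed length and deterministic verification.

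Let $Q$ be the predicate for $r$, let $\Pi$ be a program over $G$ computing $Q$ at $v^*$, and put $K=m^r$. For large $m$, a pair $(j,\mathbf i)$ with $j\le K$ can be encoded as a message. Given a verification key, let $W$ consist of the words formed by
\begin{itemize}
\item a message $(j,\mathbf i)$ and a valid signature on it, written with idle actions, followed by
\item the sequence $\Pi[\mathbf i]$.
\end{itemize}
Verifying the signature takes a circuit whose size is a fixed polynomial in $m$. Checking the rest takes $O(m^2)$ gates, since $\Pi$ has constant length. So there is an absolute constant $c$ such that $\D(x,W)$ has size $n\le m^c$ for all large $m$.

Suppose a learner has cost exponent $\gamma<r/c$. Choose a rational $\gamma'>0$ with $c\gamma<\gamma'<r$, and let $M=\lceil m^{\gamma'}\rceil$. For large $m$ its cost bound is at most $M$.

We build a distinguisher. On input $(\Gamma,y)$, it generates a key pair and signs the $K$ messages $(j,\mathbf i_j)$. It presents the $K$ corresponding episodes to the learner, separated by restarts, and shows $y_j$ as the value of $v^*$ at the end of episode $j$. It computes the remaining observations by Lemma~\ref{lem:monitor}.

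Experiments are answered in the same way. An experiment reveals $v^*$ at most once, and only if it begins with a validly signed message. If that message is one of the $(j,\mathbf i_j)$, the distinguisher shows $y_j$. Otherwise the learner has produced a forgery, and the distinguisher rejects. It also rejects if the learner exceeds its time bound or incurs cost above $M$. In all other cases it accepts. It runs in time polynomial in $m$.

\medskip\noindent\emph{Claim 1.} If $y_j=Q(x_{\mathbf i_j})$ for a uniform $x$, it accepts with probability at least $2/3-o(1)$.

\smallskip\noindent\emph{Proof of Claim 1.} Until a forgery occurs, the learner sees exactly the domain $\D(x,W)$. A forgery has negligible probability, because an adversary against the signature scheme can choose $\Gamma$ and $x$, request the $K$ signatures, and run this simulation. The claim now follows from the learner's guarantee.

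\medskip\noindent\emph{Claim 2.} If $y$ is uniform, it accepts with probability $o(1)$.

\smallskip\noindent\emph{Proof of Claim 2.} Fix $\Gamma$, the keys, the signatures and the learner's coins, all of which are independent of $y$. For an accepted $y$, record the sequence of at most $M$ bits revealed by experiments. Record also the at most $M$ pairs $(j,y_j)$ for which the last prediction of episode $j$ was wrong.

These data determine $y$. To recover it, replay the run, answering experiments from the recorded bits. At the end of episode $j$, take $y_j$ from the recorded pairs if it is there, and from the learner's prediction otherwise. Hence at most $2^M(2K+1)^M$ strings are accepted. Since $M\log K=o(K)$, this is a vanishing fraction of $2^K$.

\medskip
The advantage is thus at least $2/3-o(1)$, contradicting Assumption~\ref{ass:prg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
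(a) The positive part is Proposition~\ref{prop:conclusive}. Any other class contains a fuse or a register, or else, by Lemma~\ref{lem:toggle}, an $\ell$-good toggle for every $\ell$. Proposition~\ref{prop:telltale} applies in both cases.

(b) The positive part is Proposition~\ref{prop:mistakes}. By Lemma~\ref{lem:universal}, any other class contains an $\ell(r)$-universal graph for every $r$. Proposition~\ref{prop:hard} then excludes every finite cost exponent.

(c) The graph has a toggle of weight $w$, so the first statement follows from Lemma~\ref{lem:toggle} and Proposition~\ref{prop:telltale}. For the second, suppose $\ell(r)\le Cr$ for all $r$, and let $w\ge2C$. Take $r=\lfloor w/C\rfloor\ge2$. By Lemma~\ref{lem:universal}, $G$ is $\ell(r)$-universal. By Proposition~\ref{prop:hard}, every cost exponent is at least $r/c\ge w/(2Cc)$.
\end{proof}

\section{Related work}\label{sec:related}

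The domains, the goal of behavioural equivalence and the use of tell-tales are taken from~\cite{BGO}. That work continues Bolander and Gierasimczuk~\cite{BG}, who separated conclusive learning from learning in the limit for fully observable actions. The first two cases of our classification give a counterpart of that separation under polynomial bounds. The tell-tales of~\cite{BGO} exclude all inequivalent domains over $P$, whereas ours use prior knowledge of the class. Describing an action by a sequence of small updates is in the spirit of the succinct event models of Charrier and Schwarzentruber~\cite{CS}.

Amir and Chang~\cite{AC} maintain a formula that describes all action models consistent with a partially observed run. They obtain efficient updates for STRIPS-like actions. Their bounds for keeping the exact formula compact require each proposition to be observed frequently, and they query it by satisfiability solving. G\"osgens, Jansen and Geffner~\cite{GJG1,GJG2} learn lifted STRIPS models with predicates that are never observed, assuming that effects always change the state. Their completeness theorems show that suitable sets of traces exist. The dependency graph of~\cite{GJG2} relates predicates to implicit action arguments, and its acyclicity is a sufficient condition for their algorithm. Our conditions concern effects that depend on hidden values, allow an unknown observation function, and are both necessary and sufficient for polynomial bounds. The lists $R_v$ use the familiar fact that a STRIPS proposition is determined by the last action that wrote to it, which is also the basis of~\cite{NGG}.

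Automata learners, with restarts~\cite{Ang} or without~\cite{RS}, take time polynomial in the number of states, which here can be exponential in $n$. Ronca, Knorozova and De Giacomo~\cite{RKG} bound the sample complexity of cascades of automata in terms of their components. Theorem~\ref{thm:main} shows that computation can be the obstacle already with two hidden bits. Classifying a problem over all classes of causal graphs follows the approach of Chen and Gim\'enez~\cite{CG} to plan existence.

Our methods owe most to the algebraic theory of programs and their learnability. The link between nilpotent groups and low-degree polynomials goes back to Barrington, Straubing and Th\'erien~\cite{BST}, and Lemma~\ref{lem:toggle} is a commutator construction in the manner of Barrington~\cite{Bar}. Gavald\`a and Th\'erien~\cite{GT} study the learning of an unknown program over a fixed monoid. Erg\"un, Kumar and Rubinfeld~\cite{EKR} relate width-three branching programs to DNF. The elimination step of Algorithm~\ref{alg} is a dual form of the method for nested differences of Helmbold, Sloan and Warmuth~\cite{HSW}. In our setting the program is visible, since it is the action sequence. What is unknown is the meaning of its instructions, which act on arbitrarily many hidden bits with unknown wiring.

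Proposition~\ref{prop:hard} combines the signatures of~\cite{AK} with the approach of Daniely and Vardi~\cite{DV}, who derive hardness of learning from the ability to express a predicate of constant arity.

\section{Final remarks and future work}\label{sec:final}

\paragraph{The exponent of the fuse count}
The dependence on the weight is settled up to a constant factor, but the dependence on the fuse count is not. Our upper exponent is linear in $\varphi$, while Lemma~\ref{lem:universal} and the linear assumption give only $\Omega(\log\log\varphi)$. A star of fuses can evaluate an unknown DNF formula with one fuse per term. An exponent sublinear in $\varphi$ would therefore also give such an exponent for learning DNF formulas with a constant number of terms.

\paragraph{The learning output}
Our hypotheses use auxiliary propositions and need not be local. They determine the set of traces, and with it the behavioural equivalence domain of~\cite{BGO}, but we do not construct that domain. We have also not optimised the dependence of the exponents on $k$, which would matter for an implementation.

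\paragraph{Richer domains}
The learner works over one field, which suffices for Boolean propositions. Hidden counters modulo different primes would require another idea, as would noisy observations. With several agents, an action that the learner cannot see is itself a hidden condition on effects. It would be interesting to know which patterns of unseen actions still allow an agent to learn efficiently what the others observe.

\end{document}
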